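# Binary Matrices with Short Descriptions Recover Almost All Simple Inputs at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a $d\times n$ matrix with entries 0 or 1, where $d<n$. The minimum Kolmogorov complexity solution (MKCS) estimates an input $x$ from $y=Ax$ by the simplest vector consistent with $y$. Donoho, Kakavand and Mammen asked for a concrete matrix with which MKCS recovers most inputs of complexity of order $d$. Their results suggested that easily described matrices cannot do this. We show that they can, and that asymptotically no binary matrix does better.

Fix $\gamma\in(0,1)$, and let $(\log n)^b\le d\le(1-\gamma)n$, where $b$ depends only on $\gamma$. Put $\tau=\frac{nd}{2(n-d)}\log d$. We construct binary matrices in polynomial time from a seed of $(\log n)^{2+o(1)}$ bits. Each input of complexity at most $(1-\gamma)\tau$ is recovered by MKCS for all but a polynomially small fraction of the seeds. Hence almost all of these matrices recover almost all such inputs. At complexity $(1+\gamma)\tau$, every binary matrix fails on a constant fraction of the inputs, whatever the decoder. The measurements are noiseless, and the decoder remains uncomputable.

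## I. INTRODUCTION

A signal observed through fewer linear measurements than it has coordinates is not determined by the data. A general remedy is to accept the simplest signal that fits. Donoho, Kakavand and Mammen [1] measured simplicity by Kolmogorov complexity and studied the resulting estimate, MKCS, for matrices with entries 0 and 1. They proved that most $d\times n$ binary matrices recover every input of complexity up to about $d/2$. They also showed that recovery can fail at complexity about $d\log n$.

A typical binary matrix takes $dn$ bits to describe, far more than the inputs it recovers. The authors of [1] therefore looked for a concrete matrix that recovers most inputs of complexity of order $d$. They found that matrices of Walsh functions already fail at complexity of order $\log n$, and suggested that easily described matrices may be unsuitable in general. There is indeed an obstruction: a simple matrix has a simple vector in its null-space, so it cannot recover *all* simple inputs. The question is whether this obstruction must affect many inputs, and how much of the capacity of the measurements it costs.

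We show that it need affect only a vanishing fraction of the inputs, and that it costs an arbitrarily small fraction of the capacity. This holds whenever $d$ exceeds a suitable power of $\log n$ and $d/n$ is bounded away from 1. In that range, matrices of polylogarithmic complexity approach the level

$$\tau(d,n)=\frac{nd}{2(n-d)}\,\log d ,$$

which no binary matrix can exceed. The construction must extract $\frac12\log d$ bits from every subset sum, and more when $d$ is comparable to $n$, without any knowledge of the structure of the input.

Section II gives the definitions and the published tools that we use. Section III contains the construction, its analysis and the converse. Section IV considers still shorter descriptions. Section V compares the results with earlier work.

## II. PRELIMINARIES

Logarithms are to base 2. As in [1], an *input* is a vector in $\mathbb R^n$ whose coordinates have terminating binary expansions. Its complexity $K(x)$ is the prefix-free Kolmogorov complexity of $x$ given $n$, for a fixed universal machine; see [2]. At most $2^k$ inputs have $K(x)\le k$. MKCS is the estimate

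$$\hat x(y,A)=\arg\min\{K(x'):Ax'=y\},$$

with ties broken arbitrarily. We say that $A$ *recovers* $x$ if $\hat x(Ax,A)=x$.

*Definition 1:* An *explicit family* with *seed length* $\sigma$ is a collection of binary $d\times n$ matrices $A_z$, $z\in\{0,1\}^\sigma$, produced by one algorithm in time polynomial in $n$. The algorithm computes $\sigma$ from $n,d$, and $A_z$ from $n,d,z$. In the lemmas it also receives any stated parameters, such as a prime. Probabilities refer to a uniformly random seed.

Every member of an explicit family has complexity at most $\sigma+O(\log n)$.

A binary matrix acts on $\mathbb F^n$ for any field $\mathbb F$. Its *fibers* on a finite set $S\subset\mathbb F^n$ are the classes of points with the same image. We write

$$\operatorname{loss}(A,S)=|S|-|AS|.$$

This is the number of points that must be deleted to make $A$ injective on $S$.

*Definition 2:* A family is *$(k,\varepsilon)$-lossless over $\mathbb F$* if $\mathbb E\operatorname{loss}(A_z,S)\le\varepsilon|S|$ for every $S\subset\mathbb F^n$ with $|S|\le2^k$.

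This is the linear case of a lossless condenser [3]. We shall stack matrices that have independent seeds, applying each to the fibers left by its predecessors and deleting some points along the way. The expected deleted fractions add. If only singleton fibers remain, the loss is at most the number of deleted points. Unused rows are filled with zeros.

We use four known facts.

**(F1) A pseudorandom generator** (Gopalan, Kane and Meka [4]). For every $N$ and $\zeta>0$ there is a polynomial-time map $G:\{0,1\}^\ell\to\{0,1\}^N$, with

$$\ell=O\big(\log(N/\zeta)\,(\log\log(N/\zeta))^2\big),$$

that has the following property. For any functions $f_j:\{0,1\}\to\mathbb C$ with $|f_j|\le1$, the mean of $\prod_jf_j(a_j)$ changes by at most $\zeta$ when a uniform $a\in\{0,1\}^N$ is replaced by $G(u)$ with $u$ uniform.

**(F2) Weak designs** (Raz, Reingold and Vadhan [5]). In time polynomial in $\ell$ and $m$, one can find sets $I_1,\dots,I_m\subset\{1,\dots,2\ell^2\}$ of size $\ell$ such that

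$$\sum_{j<i}2^{|I_i\cap I_j|}\le2(i-1)\quad\text{for every } i.$$

Indeed, let each set take one element from each of $\ell$ groups of size $2\ell$. A random choice of $I_i$ gives each summand mean $(1+1/(2\ell))^\ell<2$, and the method of conditional expectations applies.

**(F3) An algebraic condenser** (Guruswami, Umans and Vadhan [6, Theorem 3.3]). Let $\mathbb F$ be a finite field, let $E$ be an irreducible polynomial of degree $n$ over $\mathbb F$, and let $h\ge2$ and $m\ge1$. For $y\in\mathbb F$ and a polynomial $f$ of degree less than $n$, put

$$\Gamma_y(f)=\big((f^{h^i}\bmod E)(y)\big)_{0\le i<m}.$$

Every set $S$ of at most $h^m$ such polynomials satisfies $\sum_y|\Gamma_y(S)|\ge(|\mathbb F|-nhm)|S|$.

**(F4) The image of a box.** Let $S\subset\mathbb Z^n$ be a product of intervals. Suppose each has at most $L$ points, and at most $n'$ of them have more than one point. Any binary matrix with at most $d$ rows maps all but a fraction $1/d$ of $S$ into one cube of side $L\sqrt{2n'\ln(2d^2)}$. This follows from Hoeffding's inequality and a union bound over the rows.

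Throughout, we fix a rational $\gamma\in(0,1)$ and an integer $c\ge1$, and put

$$\theta=\gamma^2/100,\qquad \eta=n^{-2c-8}.$$

Implicit constants may depend on the fixed parameters and on the universal machine. We assume that $n$ is sufficiently large in terms of these.

## III. RECOVERY FOR EXPLICIT BINARY MATRICES

Theorem 1 is the main result. It follows from Theorem 2, which concerns arbitrary finite sets of real vectors.

*Theorem 1:* Let $(\log n)^{200/\gamma^2}\le d\le(1-\gamma)n$. There is an explicit family of binary $d\times n$ matrices, with seed length $O(\log^2n\,(\log\log n)^5)$, such that every input $x$ with $K(x)\le(1-\gamma)\tau(d,n)$ satisfies

$$\mathbb P\{A_z\text{ recovers }x\}\ge1-n^{-c}.$$

Consequently, for each $k\le(1-\gamma)\tau(d,n)$, all but a fraction $n^{-c/2}$ of these matrices recover all but a fraction $n^{-c/2}$ of the inputs of complexity at most $k$.

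*Theorem 2:* For the same range of $d$ and the same order of seed length, there is an explicit family that is $\big((1-\gamma)\tau(d,n),\,n^{-c}\big)$-lossless over $\mathbb R$.

The proofs require several lemmas. We first reduce both theorems to losslessness modulo one prime. We then build a matrix whose rows each extract many bits, provided its null-space contains few arithmetically structured vectors. Counting sparse vectors gives $\frac12\log d$ bits per row. To gain the factor $n/(n-d)$, we study the same matrix modulo a sequence of increasing primes. Its success at one prime controls its null-space at the next.

### A. Two Reductions

The first lemma adapts an argument of Muchnik [7]; see also [8].

*Lemma 1:* Let $k_0\le n^2$. If an explicit family is $(k_0,n^{-c-4})$-lossless over $\mathbb R$, then each input with $K(x)\le k_0$ is recovered with probability at least $1-n^{-c}$.

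*Proof:* For an integer $k\le k_0$, let $S_k=\{x:K(x)\le k\}$. Call $x\in S_k$ *bad* if, with probability greater than $n^{-c}$, it has the same image as another point of $S_k$. For any matrix $A$, at most $2\operatorname{loss}(A,S_k)$ points share their image with another point. Hence there are at most $2^{k+1}n^{-4}$ bad points.

Given $n,d,k$, the bad points can be enumerated: enumerate $S_k$, and list a point once collisions have been found for enough seeds. A bad point is therefore specified by $d$, $k$ and its position in this list. Given $n$, this takes at most

$$3\log n+(k+1-4\log n)+O(1)<k$$

bits. The length of each field is determined by $n$ and the preceding fields, so the description is prefix-free.

Thus an input with $K(x)=k$ is not bad. Whenever it has no collision in $S_k$, it is the unique simplest solution. ∎

Reduction modulo a prime may collapse a set completely. The next lemma shows that one prime is nevertheless enough, however large the coordinates are.

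*Lemma 2:* If a family is $(k,\varepsilon)$-lossless over $\mathbb F_p$ for some prime $p$, then it is $(k,2k\varepsilon)$-lossless over $\mathbb R$.

*Proof:* The coordinates of the points of a finite set $S\subset\mathbb R^n$ generate a free abelian group. Choose a homomorphism $\psi$ from this group to $\mathbb Z$ that is injective on those finitely many coordinates. Applied coordinatewise, $\psi$ commutes with every integer matrix. So $\operatorname{loss}(A,S)\le\operatorname{loss}(A,\psi S)$, and we may assume $S\subset\mathbb Z^n$.

We prove by induction on $|S|\le2^k$ that

$$\mathbb E\operatorname{loss}(A_z,S)\le2\varepsilon|S|\log|S|.$$

This is clear for one point. Otherwise, translate $S$ and divide by a power of $p$ so that it meets at least two residue classes modulo $p$. These operations preserve the loss. Let $S_1,\dots,S_r$ be its parts in the different classes, with sizes $n_1\ge\dots\ge n_r$ and residues $v_1,\dots,v_r$.

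Call $i$ *lost* if $A_zv_i\equiv A_zv_j\pmod p$ for some $j<i$. Parts that are not lost have disjoint images, so

$$\operatorname{loss}(A_z,S)\le\sum_i\operatorname{loss}(A_z,S_i)+\sum_{i\text{ lost}}n_i .$$

The number of lost indices among the first $j$ is the loss of $\{v_1,\dots,v_j\}$ over $\mathbb F_p$. It is zero for $j=1$ and has mean at most $\varepsilon j$. Its mean is therefore always at most $2\varepsilon(j-1)$. Summing by parts, with $n_{r+1}=0$, gives

$$\mathbb E\sum_{i\text{ lost}}n_i\le2\varepsilon\sum_j(n_j-n_{j+1})(j-1)=2\varepsilon\sum_{i\ge2}n_i .$$

For $i\ge2$ we have $n_i\le|S|/2$. Hence $\sum_in_i\log n_i+\sum_{i\ge2}n_i\le|S|\log|S|$, which completes the induction. ∎

### B. Shrinking the Fibers

For $v\in\mathbb F_p^n$, let $\lambda_p(v)$ be the probability that $a\cdot v=0$ for a uniform $a\in\{0,1\}^n$. Take the generator of (F1) with $tn$ output bits, and regard $G(u)$ as a $t\times n$ matrix. The indicator of $G(u)v=0$ is the average of the characters $\exp(2\pi i\,\xi^TG(u)v/p)$ over $\xi\in\mathbb F_p^t$. Each character is a product of the kind in (F1). Thus, for every prime $p$,

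$$\mathbb P_u\{G(u)v=0\}\le\lambda_p(v)^t+\zeta. \tag{1}$$

A *block* $B_z$, with $z\in\{0,1\}^{2\ell^2}$, is the stack of $G(z|_{I_1}),\dots,G(z|_{I_m})$, where the sets $I_i$ come from (F2). This is Trevisan's use of Nisan–Wigderson designs [9], in the form given in [5]. The next proof follows that analysis, together with the leftover hash lemma [10].

Let $V\subset\mathbb F_p^n$ satisfy $0\in V=-V$. A set is *$V$-free* if no two distinct points of it differ by an element of $V$.

*Lemma 3:* Let $Q\ge2$ be an integer such that $\mathbb P_u\{G(u)v=0\}\le\eta/Q$ for all $v\notin V$. Put $N=\lceil Q^{2m}/\eta\rceil$. Let $F$ be a disjoint union of $V$-free sets of size $N$. After deleting an expected fraction at most $m\sqrt\eta$ of $F$, every fiber of $B_z$ has at most $\lceil|F|/Q^m\rceil$ points.

*Proof:* For the analysis only, choose independent uniformly random functions $f_1,\dots,f_m:\mathbb F_p^t\to\{1,\dots,Q\}$. Let $X$ be uniform on one of the $V$-free parts of $F$, and put $Y_i=f_i(G(z|_{I_i})X)$. All distances below are total variation distances between laws induced by $X$, averaged over $z$ and the functions.

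Fix $i$, the functions $f_1,\dots,f_{i-1}$, and the bits of $z$ outside $I_i$. Let $T(X)$ list the values of $Y_j$, for every $j<i$ and every setting of the bits in $I_i\cap I_j$. By (F2), $T$ takes at most $Q^{2(i-1)}$ values. It does not depend on $z|_{I_i}$ or $f_i$. Together with $z$, it determines $Y_1,\dots,Y_{i-1}$.

Over the choice of $z|_{I_i}$ and $f_i$, two distinct points of the part receive the same value of $Y_i$ with probability at most $(1+\eta)/Q$. On a level set of $T$ with $N'$ points, the mean collision probability of $Y_i$ is thus at most $1/N'+(1+\eta)/Q$. By the Cauchy–Schwarz inequality, the distance of $Y_i$ from uniform on that set is at most $\frac12\sqrt{\eta+Q/N'}$.

The mean of $1/N'$ over $X$ is at most $Q^{2(i-1)}/N$. By concavity, replacing $Y_i$ by an independent uniform symbol changes the law of $(Y_1,\dots,Y_i)$ by at most

$$\tfrac12\sqrt{\eta+Q^{2i-1}/N}\le\sqrt\eta .$$

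Summing over $i$ shows that $Y=(Y_1,\dots,Y_m)$ is within $m\sqrt\eta$ of uniform. By convexity, the same holds when $X$ is uniform on all of $F$.

If $F_y$ denotes the level set of $Y$ at $y$, this says that

$$\mathbb E\sum_y\big(|F_y|-|F|/Q^m\big)_+\le m\sqrt\eta\,|F|.$$

Every fiber of $B_z$ lies in one of the sets $F_y$, and the lemma follows. ∎

An arbitrary set need not split into $V$-free parts. The next lemma handles the remainder. Its bound involves only those elements of $V$ that lie in the null-space of the *whole* matrix, which will be essential in Section III-D.

*Lemma 4:* Fix a positive integer $J$, and let $\log^2n\le r\le n$. There is an explicit family of $r\times n$ matrices $M$, with seed length $O(\log^2n\,(\log\log n)^4)$, that has the following property.

Let $p$ be any prime and let $r^{1/3}\le q\le r^{1/\gamma}$. Suppose that $0\in V=-V\subset\mathbb F_p^n$, and that $\lambda_p(v)\le1/q$ for all $v\notin V$. Let $S\subset\mathbb F_p^n$ satisfy

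$$\log|S|\le(1-\theta)^2\,r\log q .$$

After deleting an expected fraction at most $n\sqrt\eta$ of $S$, every fiber of $M$ has at most

$$|V\cap\ker_pM|\cdot q^{2r/J}\cdot n^{O(1)}$$

points. Here $\ker_p$ denotes the null-space over $\mathbb F_p$. The family does not depend on $p$, $q$ or $V$.

*Proof:* Set

$$t=\left\lceil\frac{3\log(4/\eta)}{\theta\log r}\right\rceil,\qquad m=\left\lfloor\frac r{Jt}\right\rfloor,\qquad\zeta=r^{-\lceil t/\gamma\rceil},$$

and let $M$ be a stack of $J$ independent blocks. Since $\zeta=n^{-O(1)}$, we have $\ell=O(\log n\,(\log\log n)^2)$. This gives the stated seed length.

Put $Q=\lfloor\eta q^t/2\rfloor$. For $v\notin V$, the probability in (1) is at most $2q^{-t}\le\eta/Q$, so Lemma 3 applies. The choice of $t$ gives $Q\ge q^{(1-\theta)t}$. Also $Jmt\ge r-Jt\ge(1-\theta)r$. Hence

$$|S|\le Q^{Jm},\qquad N=\lceil Q^{2m}/\eta\rceil\le2q^{2r/J}/\eta .$$

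We expose the blocks in order. At stage $i$ we have a collection of *active* sets. They lie in distinct fibers of the first $i$ blocks, and each has at most $Q^{(J-i)m}$ points. At stage 0 the only active set is $S$.

At a stage $i<J$, remove from each active set disjoint $V$-free subsets of size $N$ for as long as possible. *Retire* what remains. Apply Lemma 3, with block $i+1$, to the union of the removed subsets. The resulting fibers are the active sets of stage $i+1$. At stage $J$ the active sets are singletons, and we retire them too. The expected deleted fraction is at most $Jm\sqrt\eta\le n\sqrt\eta$.

A fiber of $M$ meets at most one retired set from each stage. Let $W$ be such an intersection, and put $D=|V\cap\ker_pM|$. For each $x\in W$, at most $D$ points $x'\in W$ have $x-x'\in V$. Greedy selection therefore finds a $V$-free subset of $W$ with at least $|W|/D$ points. A retired set has no $V$-free subset of size $N$, so $|W|<ND$. Every fiber thus has at most $(J+1)ND$ surviving points. ∎

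### C. Extracting $\frac12\log d$ Bits per Row

The following estimates are standard consequences of the Fourier method in Littlewood–Offord theory [11]. For $v\in\mathbb F_p^n$, let $\|v\|$ be the least Euclidean norm of an integer vector congruent to $v$. Define

$$V_p=\{v\in\mathbb F_p^n:\ \|uv\|\le p\sqrt{\ln p}\ \text{ for some nonzero }u\in\mathbb F_p\}.$$

*Lemma 5:* If $v$ has at least $s$ nonzero coordinates, then $\lambda_p(v)\le1/p+2/\sqrt s$. If $v\notin V_p$, then $\lambda_p(v)\le2/p$.

*Proof:* We have $|\cos\pi\alpha|\le e^{-2\alpha^2}$ for $|\alpha|\le\frac12$. Fourier inversion gives

$$\lambda_p(v)\le\frac1p\sum_{u\in\mathbb F_p}\prod_j\left|\cos\frac{\pi uv_j}p\right|\le\frac1p\sum_{u\in\mathbb F_p}e^{-2\|uv\|^2/p^2}.$$

The second claim is immediate. For the first, keep only $s$ nonzero coordinates and apply the inequality of arithmetic and geometric means. Multiplication by a nonzero $v_j$ permutes $\mathbb F_p$, so

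$$\lambda_p(v)\le\frac1p\sum_{u\in\mathbb Z}e^{-2su^2/p^2}\le\frac1p+\sqrt{\frac\pi{2s}} .$$

This proves the lemma. ∎

Small fibers will be separated by the next lemma. It uses Cheraghchi's observation [12] that (F3) can be made linear.

*Lemma 6:* Let $p\le n^{1/\gamma}$ be prime and let $1\le k\le n$. There is an explicit family with seed length $O(\log n)$ that is $(k,\eta)$-lossless over $\mathbb F_p$ and has at most

$$(1+\theta)\,k\,\frac{\lceil\log p\rceil}{\log p}+O(\log n)$$

rows.

*Proof:* Let $g$ be the least power of $p$ with $g\ge2n^2/\eta$, and let $h$ be the least power of $p$ with $h\ge g^{1/\theta}$. Apply (F3) with $|\mathbb F|=gh=n^{O(1)}$ and $m=\lceil k/\log h\rceil$. The field and the polynomial $E$ can be constructed deterministically in time polynomial in $n$ and $p$ [13].

Identify $\mathbb F_p^n$ with the polynomials of degree less than $n$ that have coefficients in $\mathbb F_p$. Since $h$ is a power of $p$, each $\Gamma_y$ is $\mathbb F_p$-linear. The expected fraction lost is at most $nm/g\le\eta/2$. Restricting $y$ to a fixed set of $2^{\lfloor\log(gh)\rfloor}$ field elements at most doubles this fraction.

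The map $\Gamma_y$ consists of $m\log(gh)/\log p$ linear forms over $\mathbb F_p$, and $m\log(gh)\le(1+\theta)k+O(\log n)$. Writing the coefficients in binary expresses each form as a combination of $\lceil\log p\rceil$ binary rows. Using those rows can only refine the fibers. ∎

*Lemma 7:* Let $(\log n)^{2/\theta}\le d\le n$, and let $p$ be a prime with $\sqrt d\le p\le n^{1/\gamma}$. There is an explicit family of $d\times n$ matrices, with seed length $O(\log^2n\,(\log\log n)^5)$, that is

$$\Big((1-8\theta)\tfrac d2\log d,\ \ n^2\sqrt\eta\Big)\text{-lossless over }\mathbb F_p.$$

*Proof:* Put $s=\lceil d^{1-\theta}\rceil$ and $q=\sqrt s/3$. Let $V$ consist of the vectors with fewer than $s$ nonzero coordinates. By Lemma 5, $\lambda_p(v)\le1/q$ outside $V$. Moreover,

$$\log|V|\le s\log(np)=O(d^{1-\theta/2}).$$

Define $r_0=\lfloor(1-4\theta)d\rfloor$ and $r_{i+1}=\lceil\theta r_i\rceil$. Let $i_*$ be the first index with $r_{i_*}\le\theta d/\log d$, so that $i_*=O(\log\log d)$. Write $k_i=(1-\theta)^2r_i\log q$.

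For each $i<i_*$, use an independent matrix from Lemma 4 with $r_i$ rows and $J=\lceil4/\theta\rceil$. Its hypotheses hold because $r_i\ge\log^2n$ and $r_i^{1/3}\le q\le r_i$. This matrix splits a fiber of at most $2^{k_i}$ points into fibers whose logarithmic size is at most

$$\tfrac\theta2\,r_i\log q+O(d^{1-\theta/2})\le k_{i+1}.$$

Here we used $r_i\log q=\Omega(d)$.

Since $k_{i_*}\le\theta d/2$, Lemma 6 separates the remaining fibers with at most $2\theta d$ further rows. The total number of rows is at most $r_0/(1-\theta)+O(i_*)+2\theta d\le d$. The expected deleted fraction is at most $i_*n\sqrt\eta+\eta\le n^2\sqrt\eta$. Finally, $k_0\ge(1-8\theta)\frac d2\log d$, and the seed lengths add up to the stated bound. ∎

### D. The Factor $n/(n-d)$

To extract more from each row we need larger primes $p$, and we must then control $V_p\cap\ker_pM$. For $p\ge\sqrt n$, put

$$L_p=\lceil p/\sqrt n\rceil,\qquad C_p=\{0,\dots,L_p-1\}^n .$$

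The next lemma shows that it suffices for $M$ to take many values on this one box.

*Lemma 8:* Let $\sqrt n\le p\le n^{1/\gamma}$ be prime. Every integer matrix $M$ with $n$ columns satisfies

$$|V_p\cap\ker_pM|\le2^{O(n\log\log n)}\,\frac{|C_p|}{|MC_p\bmod p|}.$$

*Proof:* Each element of $V_p\cap\ker_pM$ is one of at most $p$ scalar multiples of an integer vector $w$ with $\|w\|_2\le p\sqrt{\ln p}$ and $Mw\equiv0\pmod p$. We count these vectors $w$.

Tile $\mathbb Z^n$ by the boxes $L_pb+C_p$, $b\in\mathbb Z^n$. Since $\|w\|_1\le nL_p\sqrt{\ln p}$, a tile containing such a $w$ has $\|b\|_1\le n(1+\sqrt{\ln p})$. There are at most

$$\big(2e(2+\sqrt{\ln p})\big)^n=2^{O(n\log\log n)}$$

such tiles.

Let $W$ be the set of solutions of $Mw\equiv0$ in one tile. Let $U\subset C_p$ contain one point for each value of $M$ modulo $p$ on $C_p$. The sums $w+u$, with $w\in W$ and $u\in U$, are distinct, because applying $M$ identifies $u$. They lie in a box with at most $2^n|C_p|$ points. Hence $|W|\le2^n|C_p|/|U|$. ∎

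*Lemma 9:* Let $\gamma n/2\le d\le(1-\gamma)n$. There are a prime $p$ and an explicit family of $d\times n$ matrices, with seed length $O(\log^2n\,(\log\log n)^5)$, that is

$$\big((1-\gamma)\tau(d,n),\ 2n^2\sqrt\eta\big)\text{-lossless over }\mathbb F_p.$$

*Proof:* Choose a constant $R$ with $(1-\gamma)^R\le\theta$. Set

$$d'=\lceil\theta d\rceil,\qquad r=d-d',\qquad J=\left\lceil\frac{20(R+2)}{\theta\gamma^2}\right\rceil,\qquad\Delta=\frac{2n\log n}{\gamma J}.$$

Let $M$ be the $r\times n$ matrix of Lemma 4 for this $J$. Define

$$\kappa=(1-\theta)^3\frac rn,\qquad\beta_0=\frac12,\qquad\beta_{j+1}=\frac12+\kappa\beta_j .$$

Since $\kappa\le1-\gamma$, we have $\frac12\le\beta_j\le\frac1{2\gamma}$. For $0\le j\le R$, let $p_j$ be the least prime in $[n^{\beta_j},2n^{\beta_j}]$. Write

$$D_j=|V_{p_j}\cap\ker_{p_j}M|.$$

By Lemma 5, we may apply Lemma 4 with $V=V_{p_j}$ and $q=p_j/2$. For large $n$ this gives the following statement.

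> $(\ast)$ Let $S\subset\mathbb F_{p_j}^n$ satisfy $\log|S|\le\kappa\beta_jn\log n+2n$. After deleting an expected fraction at most $n\sqrt\eta$ of $S$, every fiber of $M$ has at most $D_j\,2^{\Delta/2}n^{O(1)}$ points.

We claim that, for $0\le j\le R$,

$$\mathbb P\{D_j>2^{(j+1)\Delta}\}\le4jn\sqrt\eta. \tag{2}$$

For $j=0$ we have $L_{p_0}\le2$, so Lemma 8 gives $D_0\le2^{O(n\log\log n)}\le2^\Delta$ for every seed.

Assume (2) for some $j<R$, and write $p=p_{j+1}$. Then

$$L_p\le2p/\sqrt n\le4n^{\kappa\beta_j}\le p_j .$$

Reduction modulo $p_j$ is therefore injective on $C_p$, and $\log|C_p|\le\kappa\beta_jn\log n+2n$. Apply $(\ast)$ to this box. By Markov's inequality and the induction hypothesis, outside an event of probability $4(j+1)n\sqrt\eta$ at least three quarters of the box survives and $D_j\le2^{(j+1)\Delta}$. Fix a seed for which both hold.

By (F4), $M$ maps at least three quarters of $C_p$ into a cube of side $O(p\sqrt{\log n})$. So at least half of the box both survives and is mapped into that cube. On this half, each integer value of $M$ is taken at most $2^{(j+3/2)\Delta}n^{O(1)}$ times. Each residue class modulo $p$ has at most $2^{O(n\log\log n)}$ points in the cube. It follows that

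$$|MC_p\bmod p|\ge|C_p|\,2^{-(j+3/2)\Delta-O(n\log\log n)}.$$

Lemma 8 now gives $D_{j+1}\le2^{(j+2)\Delta}$. This proves (2).

Take $p=p_R$, and let $S\subset\mathbb F_p^n$ satisfy $\log|S|\le k:=\kappa\beta_Rn\log n$. Apply $(\ast)$, and delete all of $S$ if $D_R>2^{(R+1)\Delta}$. The expected deleted fraction is at most $(4R+1)n\sqrt\eta$. The remaining fibers have logarithmic size at most

$$(R+2)\Delta\le\frac{\theta\gamma}{10}\,n\log n\le(1-8\theta)\frac{d'}2\log d' .$$

An independent matrix from Lemma 7, with $d'$ rows and the prime $p$, separates these fibers. The stack is therefore $(k,2n^2\sqrt\eta)$-lossless over $\mathbb F_p$. It is explicit because $p\le n^{1/\gamma}$ can be found by trial division.

It remains to estimate $k$. With $\delta=d/n$, we have $\kappa\ge(1-5\theta)\delta$, and hence $1-\kappa\le(1-\delta)(1+5\theta/\gamma)$. Therefore

$$k=\frac{\kappa(1-\kappa^{R+1})}{1-\kappa}\cdot\frac n2\log n\ \ge\ \Big(1-\frac{11\theta}\gamma\Big)\frac\delta{1-\delta}\cdot\frac n2\log n\ \ge\ (1-\gamma)\tau(d,n).$$

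This proves the lemma. ∎

We can now prove the two theorems.

*Proof of Theorem 2:* If $d\ge\gamma n/2$, use Lemma 9. Otherwise use Lemma 7 with a prime in $[\sqrt d,2\sqrt d]$, and note that

$$(1-8\theta)\tfrac d2\log d=(1-8\theta)\big(1-\tfrac dn\big)\tau(d,n)\ge(1-\gamma)\tau(d,n).$$

In both cases the error over $\mathbb F_p$ is at most $2n^2\sqrt\eta$. Since $\tau(d,n)=O(n\log n)$, Lemma 2 bounds the error over $\mathbb R$ by $n^4\sqrt\eta=n^{-c}$. ∎

*Proof of Theorem 1:* Apply Theorem 2 with $c+4$ in place of $c$, and then Lemma 1. The last assertion follows by averaging over the inputs and using Markov's inequality. ∎

### E. Converse

The level $\tau(d,n)$ cannot be improved, even with matrices that are hard to describe. The proof uses the classical count of outputs from the coin-weighing problem [14].

*Theorem 3:* Let $d\le(1-\gamma)n$ with $d$ sufficiently large, and put $k=\lfloor(1+\gamma)\tau(d,n)\rfloor$. There is a set $S$ of inputs of complexity at most $k$, containing a constant fraction of all such inputs, of which every binary $d\times n$ matrix, with any decoder, recovers at most a fraction $2/d$.

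In particular, for every distribution on binary matrices, some input of complexity at most $k$ is recovered with probability at most $2/d$.

*Proof:* Let $j=k-K(k)-c_1$, where $K(k)$ is the complexity of the integer $k$ given $n$, and $c_1$ is a large constant. Distribute $j$ bits as evenly as possible among the $n$ coordinates. This defines an integer box $S$ with $2^j$ points. Its sides have at most $2^{\lceil j/n\rceil}$ points, and at most $j$ of them are nontrivial.

A shortest program for $k$ determines $j$. Followed by $j$ further bits, it specifies any point of $S$. Hence $K(x)\le k$ on $S$.

Let $N_i$ be the number of inputs of complexity at most $i$. By Kraft's inequality, $i\mapsto N_i2^{-i-1}$ has sum at most 1, and it is lower semicomputable given $n$. The coding theorem [2] gives $N_k=O(2^{k-K(k)})$. Thus $S$ contains a constant fraction of these inputs.

Since $j=O(d\log d)$, the logarithm of the number of integer points in the cube of (F4) is at most

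$$\frac{dj}n+\frac d2\log d+O(d\log\log d).$$

On the other hand, $j\ge(1+\gamma/2)\tau(d,n)$, so

$$j-\frac{dj}n\ge\Big(1+\frac\gamma2\Big)\frac d2\log d .$$

The cube therefore has at most $|S|/d$ integer points, and $|AS|\le2|S|/d$ for every binary $A$. A decoder recovers at most one input per output. The last assertion follows by averaging over $S$. ∎

## IV. HOW SHORT THE DESCRIPTION CAN BE

The level sought in [1] was of order $d$. At that level, a logarithmic seed suffices.

*Theorem 4:* For every $d<n$, there is an explicit family with seed length $O(\log n)$ that recovers each input with $K(x)\le(1-\gamma)d-c_2\log n$ with probability at least $1-n^{-c}$. Here $c_2$ depends only on $\gamma$ and $c$.

*Proof:* Use Lemma 6 with $p=2$ and $k=\lfloor(1-\gamma)d-c_2\log n\rfloor$. We may assume $k\ge1$. For large $c_2$, the number of rows is at most $d$. By Lemma 2, the family is $(k,2n\eta)$-lossless over $\mathbb R$. Since $2n\eta\le n^{-c-4}$, Lemma 1 applies. ∎

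These matrices have complexity $O(\log n)$, the same order as the bound for a single Walsh function in [1]. The seed cannot be removed altogether.

*Theorem 5:* Let $d<n$, and let $A_1,\dots,A_N$ be a list of binary $d\times n$ matrices computable from $n$ and $d$. Some input with $K(x)\le2N+O(\log d)$ is recovered by at most a quarter of them.

*Proof:* Compute nonzero integer vectors $v_i$ with $A_iv_i=0$, scaled so that $\|v_i\|_\infty>3\sum_{j<i}\|v_j\|_\infty$. The $4^N$ sums $\sum_ia_iv_i$, with $a_i\in\{0,1,2,3\}$, are distinct. Each has complexity at most $2N+O(\log d)$.

Changing $a_i$ does not change the image under $A_i$. So each matrix recovers at most a quarter of these sums, and the claim follows by averaging. ∎

A guarantee for each input up to complexity $k=\Omega(d)$ therefore needs a seed of at least $\log k-O(1)$ bits. When $d\ge n^{\Omega(1)}$, the seed length in Theorem 4 is optimal up to a constant factor. The seed length in Theorem 1 is then within a factor $(\log n)^{1+o(1)}$ of optimal.

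## V. DISCUSSION AND CONCLUSION

The guarantee in Theorem 1 differs in kind from the one in [1]. There, one typical matrix recovers all simple inputs at once. Here, each input is recovered by almost all matrices in the family, and almost all of the matrices recover almost all inputs. The difference is unavoidable. The zero vector and a null vector computed from $A$ have the same output, and neither is more complex than $A$, up to an additive constant. The suspicion in [1] is thus correct for recovery of all inputs. For recovery of most inputs, it fails throughout the range of Theorem 1.

Jalali, Maleki and Baraniuk [15] extended complexity-based recovery to approximate reconstruction and noisy data, using matrices with independent random entries. The closest results with short seeds concern strings of bits. These include the fingerprints of Muchnik [7] and of Musatov, Romashchenko and Shen [8], and the universal compressor of Bauwens and Zimand [16]. They also include the lossless condensers of [3] and [6], and the linear versions in [12]. Using a binary linear condenser as a measurement matrix guarantees at most one bit per row, and Theorem 4 transfers that guarantee to real inputs.

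Theorem 1 exceeds this rate by a factor of order $\log d$ and attains the best constant. The steps that appear to be new are the passage from one prime field to the reals (Lemma 2), the treatment of structured differences (Lemma 4), and the induction over primes (Lemma 9).

The constant $\frac12$ is familiar from coin weighing. Erdős and Rényi [14] showed that identifying every vector of $\{0,1\}^k$ requires $(2-o(1))k/\log k$ subset sums. Lindström [17] and Cantor and Mills [18] attained this with explicit matrices designed for the cube. For $(\log n)^{200/\gamma^2}\le d\le\gamma n$ with $\gamma$ small, Theorem 2 uses $(2+O(\gamma))k/\log k$ subset sums to identify almost every point of an *arbitrary* set of $2^k$ real vectors, and the family does not depend on the set. The count in Theorem 3 also underlies Siegel's lemma, whose sharpness was studied by Beck [19].

Several questions remain. We do not identify an individual good seed, and we do not treat the case $n-d=o(n)$. We do not know whether a seed of $O(\log n)$ bits can reach $\tau(d,n)$. It would also be of interest to find equally simple matrices for which recovery is stable under noise.

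## REFERENCES

[1] D. Donoho, H. Kakavand and J. Mammen, "The simplest solution to an underdetermined system of linear equations," *Proc. IEEE ISIT*, 2006; arXiv:cs/0702105.

[2] M. Li and P. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd ed., Springer, 2008.

[3] A. Ta-Shma, C. Umans and D. Zuckerman, "Lossless condensers, unbalanced expanders, and extractors," *Combinatorica*, vol. 27, 2007.

[4] P. Gopalan, D. Kane and R. Meka, "Pseudorandomness via the discrete Fourier transform," *SIAM J. Comput.*, vol. 47, 2018.

[5] R. Raz, O. Reingold and S. Vadhan, "Extracting all the randomness and reducing the error in Trevisan's extractors," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[6] V. Guruswami, C. Umans and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

[7] An. A. Muchnik, "Conditional complexity and codes," *Theoret. Comput. Sci.*, vol. 271, 2002.

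[8] D. Musatov, A. Romashchenko and A. Shen, "Variations on Muchnik's conditional complexity theorem," *Theory Comput. Syst.*, vol. 49, 2011.

[9] L. Trevisan, "Extractors and pseudorandom generators," *J. ACM*, vol. 48, 2001.

[10] R. Impagliazzo, L. Levin and M. Luby, "Pseudo-random generation from one-way functions," *Proc. STOC*, 1989.

[11] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[12] M. Cheraghchi, *Applications of Derandomization Theory in Coding*, Ph.D. thesis, EPFL, 2010; arXiv:1107.4709.

[13] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, vol. 54, 1990.

[14] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

[15] S. Jalali, A. Maleki and R. Baraniuk, "Minimum complexity pursuit for universal compressed sensing," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

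[16] B. Bauwens and M. Zimand, "Universal almost optimal compression and Slepian–Wolf coding in probabilistic polynomial time," *J. ACM*, vol. 70, 2023.

[17] B. Lindström, "On a combinatorial problem in number theory," *Canad. Math. Bull.*, vol. 8, 1965.

[18] D. G. Cantor and W. H. Mills, "Determination of a subset from certain combinatorial properties," *Canad. J. Math.*, vol. 18, 1966.

[19] J. Beck, "Siegel's lemma is sharp," in *A Journey Through Discrete Mathematics*, Springer, 2017.
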